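# Exact Solvability of Linear-Quadratic Difference Games with Random Coefficients between a Precommitted and a Time-Consistent Player

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ni, Si and Zhang handle time inconsistency through a finite-horizon linear-quadratic Nash game between a precommitted player and a time-consistent player. Their existence criterion requires deterministic coefficients, and we show that it is not necessary even then. We give a necessary and sufficient criterion for random coefficients. The weights are bounded and adapted, the system matrices have bounded conditional second moments, and the finite-dimensional noise has an arbitrary law. No definiteness or invertibility is assumed. The stationary conditions are settled by a backward recursion of nonnegative definite matrices that is always solvable, and the convexity of the precommitted cost is settled by an inertia formula. We also parametrize all equilibria and characterize uniqueness. For mean-variance portfolio selection with independent returns and any deterministic nonnegative definite punishment, a self-coordination control exists exactly when each mean excess return lies in the range of its covariance. With dependent returns, existence can fail on an interval of punishment intensities.

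## 1 Introduction

Dynamic programming works because the tail of an optimal plan remains optimal. This property is lost when the weights of the cost depend on the initial time, or when the cost is nonlinear in conditional expectations. The decision maker may then commit to the initial plan, look for a plan that no later self wants to change, or compromise between the two.

### 1.1 Existing approaches

#### 1.1.1 Time-consistent solutions

Strotz [2] regarded the decision maker as a sequence of selves playing a game. Open-loop equilibria of linear-quadratic (LQ) problems are studied in continuous time in [3, 4, 5], where [3, 5] allow random coefficients in mean-variance models. In discrete time, [6, 7, 8] treat deterministic coefficients by Riccati-like equations with Moore–Penrose inverses.

#### 1.1.2 Self-coordination

Cui, Li and Shi [9] couple a planner with the successive selves through a punishment term; see [10] for continuous time. Ni, Si and Zhang [1] replace this hierarchy by a Nash game. Their main result, Theorem 2.2, expresses existence through range conditions along one trajectory, selected by Moore–Penrose inverses, together with convexity conditions. Their Theorem 3.3 gives unique solvability of the mean-variance game for sequentially generic punishment intensities. All references to [1] concern its arXiv version.

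#### 1.1.3 Forward-backward difference equations

The stationary conditions of the game form a coupled forward-backward stochastic difference equation. Ji and Liu characterize unique solvability of linear equations of this kind through the invertibility of Riccati pivots. They assume deterministic homogeneous coefficients in [11], and finite-state noise with scalar unknowns in [12]. Sufficient monotonicity conditions for mean-field equations are given in [13], which also describes a Riccati criterion of Ma, Mou and Ho for the linear case. For a single precommitted player, see [14] in discrete time and [15] for random coefficients in continuous time.

We are not aware of an earlier exact criterion for the game that allows both singular pivots and random coefficients.

### 1.2 The game

#### 1.2.1 The framework

Let $J(k,x;v)$ be a time-inconsistent quadratic cost. In the fictitious game of [1], a fictitious player $u$ steers a copy $\widehat X$ of the state and minimizes, once and for all at time $t$,

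$$J(t,x;u)+\sum_{k=t}^{N-1}\mathbb E_t\big[\mu_k(u_k-v_k)^T\Psi_k(u_k-v_k)\big].$$

At each time $k$, the real player chooses only $v_k$ and minimizes

$$J(k,X_k;v)+\mu_k(u_k-v_k)^T\Psi_k(u_k-v_k).$$

The component $v$ of an equilibrium is an *open-loop self-coordination control*. Stacking the two states gives a special case of the next problem.

#### 1.2.2 Generalization

Let $w_0,\dots,w_{N-1}$ be finite-dimensional random vectors with any joint law. Put $\mathbb F_k=\sigma(w_0,\dots,w_{k-1})$, $\mathbb E_k=\mathbb E[\,\cdot\,|\mathbb F_k]$ and $\mathbb T_t=\{t,\dots,N-1\}$. Controls $u_k\in\mathbb R^{m_1}$ and $v_k\in\mathbb R^{m_2}$ belong to $L^2(\mathbb F_k)$, and we set $u_N=0$, $v_N=0$. Write

$$z_k=(X_k,u_k,v_k)=I_0X_k+I_1u_k+I_2v_k\in\mathbb R^d,$$

where $I_0,I_1,I_2$ are the block columns of the identity. The system and the costs are

$$X_{k+1}=F_kz_k,\qquad X_t=y\in L^2(\mathbb F_t),\tag{1.1}$$

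$$J_i(k,X_k;u,v)=\sum_{\ell=k}^N\Big\{\mathbb E_k[z_\ell^TW^i_{k,\ell}z_\ell]+(\mathbb E_kz_\ell)^T\bar W^i_{k,\ell}\,\mathbb E_kz_\ell\Big\},\qquad i=1,2.\tag{1.2}$$

**Assumption (H).** $F_k$ is $\mathbb F_{k+1}$-measurable and $\mathbb E_k|F_k|^2$ is bounded. The weights are symmetric and bounded, $W^i_{k,\ell}$ is $\mathbb F_\ell$-measurable, and $\bar W^i_{k,\ell}$ is $\mathbb F_k$-measurable.

**Problem (GLQ).** *Find $(u^*,v^*)$, with state $X^*$, such that for all admissible $u$, all $k\in\mathbb T_t$ and all admissible $v_k$, almost surely,*

$$J_1(t,y;u^*,v^*)\le J_1(t,y;u,v^*),$$

$$J_2(k,X_k^*;u^*,v^*)\le J_2\big(k,X_k^*;u^*,(v_k,v^*|_{\mathbb T_{k+1}})\big).$$

Such a pair is an *open-loop equilibrium*. Linear cost terms and additive noise are included by appending the constant $1$ to the state.

The model of [1] is the *deterministic case*. There the weights are deterministic, $F_k=F_k^0+\sum_iF_k^iw_k^i$ with deterministic $F_k^i$, $\mathbb E_kw_k=0$, and $\mathbb E_k[w_kw_k^T]$ is deterministic.

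### 1.3 Contents and findings

A criterion based on Riccati pivots meets two obstacles.

- A singular pivot leaves some controls free, and an earlier equation may need that freedom. The Moore–Penrose selection discards it. For this reason the necessity part of [1, Theorem 2.2] fails (Example 4.1).
- With random coefficients, the equations may be uniquely solvable almost surely while their solution is not square integrable. Existence can then change under an equivalent change of measure (Example 4.2).

We overcome both by propagating backward the least energy needed to complete an equilibrium. Under (H), Theorem 2.1 characterizes existence for each initial pair, and Theorem 2.2 gives all equilibria and an exact uniqueness test. For independent returns, Theorem 3.1 removes the genericity restriction from the mean-variance result of [1]. Example 4.4 shows that its conclusion fails for dependent returns.

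Several ingredients are known. The variational step follows [1, Theorem 2.1]. Lemma 5.2 consists of standard facts on shorted matrices [17]. Describing an energy constraint by a Kalman-type recursion is an idea from set-membership estimation [18]. The convexity test combines the $\epsilon$-perturbation of [16] with Haynsworth's inertia additivity [19].

**Notation.** $M^\dagger$ is the Moore–Penrose inverse, and $n_-(M)$ is the number of negative eigenvalues of a symmetric matrix. For $M\succeq0$, set

$$\|x\|_M^2=x^TM^\dagger x\ \text{ if }x\in\operatorname{Ran}M,\qquad \|x\|_M^2=+\infty\ \text{ otherwise}.$$

We fix a regular conditional law of each $w_k$ given the past, and compute conditional expectations by integration against these laws. After modifying the data on null sets, the bounds in (H) hold for every history.

For $j\le k$, let $\pi_{j,k}$ be the mass that the conditional law of $(w_j,\dots,w_{k-1})$ given $\mathbb F_j$ assigns to the realized value, with $\pi_{j,j}=1$. We use $0/0=0$ and $c/0=+\infty$ for $c>0$.

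## 2 Main results

The proofs are given in Section 5. Put $D=d(N-t+1)$ and

$$\Phi_{k,k}=I,\qquad \Phi_{\ell+1,k}=I_0F_\ell\Phi_{\ell,k},\qquad \bar\Phi_{\ell,k}=\mathbb E_k\Phi_{\ell,k}.$$

We first write the stationary conditions in one-step form. Let $a=(a_t,\dots,a_N)\in\mathbb R^D$ be an $\mathbb F_t$-measurable unknown, and let

$$\zeta_k=(z_k,a),\qquad \eta_k=\big(\zeta_k,\ (b_k^\ell)_{k<\ell\le N},\ Y_k,\ (Z_k^j)_{j\in\mathbb T_t,\,j\le k}\big).$$

With the convention $b_k^k=z_k$, the additional components satisfy

$$\begin{aligned}b_k^\ell&=\mathbb E_kb_{k+1}^\ell,\\ Y_k&=W^1_{t,k}z_k+\mathbb E_k[F_k^TI_0^TY_{k+1}],\\ Z_k^j&=W^2_{j,k}z_k+\mathbb E_k[F_k^TI_0^TZ^j_{k+1}],\end{aligned}\tag{2.1}$$

where the conditional expectations are omitted at $k=N$. For $k\in\mathbb T_t$, impose

$$I_1^T\Big(Y_k+\sum_{\ell=k}^N\bar\Phi_{\ell,k}^T\bar W^1_{t,\ell}a_\ell\Big)=0,\qquad I_2^T\Big(Z_k^k+\sum_{\ell=k}^N\bar\Phi_{\ell,k}^T\bar W^2_{k,\ell}b_k^\ell\Big)=0.\tag{2.2}$$

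At $k=t$ impose also $a_\ell=b_t^\ell$ for all $\ell$. At $k=N$ impose $u_N=0$ and $v_N=0$. Denote the constraints at time $k$ by $C_k\eta_k=0$.

Define $\Pi_t\eta_t=X_t$, $\Pi_k\eta_k=(X_k,a)$ for $k>t$, and $\widehat F_k\zeta_k=(F_kz_k,a)$. The whole system becomes

$$\begin{cases}\eta_k=G_k\zeta_k+\mathbb E_k[H_k\eta_{k+1}],\quad \Pi_{k+1}\eta_{k+1}=\widehat F_k\zeta_k,\quad C_k\eta_k=0,\qquad k\in\mathbb T_t,\\ \eta_N=G_N\zeta_N,\quad C_N\eta_N=0,\quad \Pi_t\eta_t=y.\end{cases}\tag{2.3}$$

The first block rows of $G_k$ and $H_k$ are $I$ and $0$, and the other rows are read from (2.1). Thus $G_k$ and $C_k$ are bounded and $\mathbb F_k$-measurable. The matrices $H_k$ and $\widehat F_k$ are $\mathbb F_{k+1}$-measurable with bounded conditional second moments.

Starting from $\widehat\Sigma_N=G_NG_N^T$, define backward

$$\begin{aligned}\Sigma_k&=\widehat\Sigma_k-\widehat\Sigma_kC_k^T(C_k\widehat\Sigma_kC_k^T)^\dagger C_k\widehat\Sigma_k,\\ R_k&=\Pi_k\Sigma_k\Pi_k^T,\qquad P_k=\Sigma_k\Pi_k^TR_k^\dagger,\qquad S_k=\Sigma_k-P_kR_kP_k^T,\end{aligned}\tag{2.4}$$

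and, for $k\in\mathbb T_t$,

$$\begin{aligned}K_k&=\lim_{\delta\downarrow0}\Big(I+\mathbb E_k\big[\widehat F_k^T(R_{k+1}+\delta I)^{-1}\widehat F_k\big]\Big)^{-1},\\ L_k&=G_kK_k^{1/2}+\mathbb E_k\big[H_kP_{k+1}\widehat F_kK_k^{1/2}\big],\\ V_k&=\mathbb E_k[H_kS_{k+1}H_k^T],\qquad \widehat\Sigma_k=L_kL_k^T+V_k.\end{aligned}\tag{2.5}$$

The factor $K_k^{1/2}$ is kept inside the expectation because $P_{k+1}$ need not be integrable.

For the convexity of the second player's cost, define

$$\mathbb O_k=I_2^T\sum_{\ell=k}^N\Big(\mathbb E_k[\Phi_{\ell,k}^TW^2_{k,\ell}\Phi_{\ell,k}]+\bar\Phi_{\ell,k}^T\bar W^2_{k,\ell}\bar\Phi_{\ell,k}\Big)I_2.$$

For the first player, let $e_k$ embed $\mathbb R^d$ as the block of $\mathbb R^D$ with index $k$. Given $\epsilon>0$, start from $U_N=I_0^TW^1_{t,N}I_0$ and $\Gamma_N=e_NI_0$, and put

$$\begin{aligned}\Xi_k&=W^1_{t,k}+\mathbb E_k[F_k^TU_{k+1}F_k],&\Upsilon_k&=e_k+\mathbb E_k[\Gamma_{k+1}F_k],\\ O_k&=\epsilon I+I_1^T\Xi_kI_1,& M_k&=I_1^T\Xi_kI_0,\\ U_k&=I_0^T\Xi_kI_0-M_k^TO_k^{-1}M_k,\quad&\Gamma_k&=\Upsilon_k(I_0-I_1O_k^{-1}M_k).\end{aligned}\tag{2.6}$$

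This recursion is run separately for each value $\omega$ of $(w_0,\dots,w_{t-1})$, under the conditional law $\mathbb P^\omega$ of the remaining noise. Call $\epsilon$ *regular at $\omega$* if $O_{N-1},\dots,O_t$ successively have $\mathbb P^\omega$-essentially bounded inverses. In that case set

$$\mathcal G=\sum_{k\in\mathbb T_t}\mathbb E_t[\Upsilon_kI_1O_k^{-1}I_1^T\Upsilon_k^T],\qquad \bar{\mathbf W}=\operatorname{diag}(\bar W^1_{t,t},\dots,\bar W^1_{t,N}),$$

$$\iota_\epsilon=\sum_{k\in\mathbb T_t}\mathbb E_t\Big[\frac{n_-(O_k)}{\pi_{t,k}}\Big]+n_-\begin{pmatrix}\bar{\mathbf W}&I\\ I&-\mathcal G\end{pmatrix}-D.\tag{2.7}$$

**Theorem 2.1.** *Let (H) hold. The recursion (2.4)–(2.5) is well defined, and $\Sigma_k,R_k,S_k,K_k,V_k$ are bounded and nonnegative definite. For the initial pair $(t,y)$, Problem (GLQ) has an open-loop equilibrium if and only if the following three conditions hold.*

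- *a) $\mathbb E\|y\|_{R_t}^2<\infty$. That is, $y\in\operatorname{Ran}R_t$ a.s. and $\mathbb E[y^TR_t^\dagger y]<\infty$.*
- *b) $\mathbb O_k\succeq0$ a.s. for every $k\in\mathbb T_t$.*
- *c) For almost every $\omega$, there are arbitrarily small regular $\epsilon>0$ with $\iota_\epsilon=0$.*

Condition a) is equivalent to solvability of the stationary conditions. Conditions b) and c) are equivalent to convexity of each cost in the control being chosen. When convexity is evident, as for sums of squares and variances, only a) remains.

To describe all equilibria, introduce the spaces

$$\begin{aligned}\mathcal N_t&=\{\gamma\in L^2(\mathbb F_t):\gamma\in\operatorname{Ran}S_t\},\\ \mathcal N_{k+1}&=\{\gamma\in L^2(\mathbb F_{k+1}):\gamma\in\operatorname{Ran}S_{k+1},\ \mathbb E_k[H_kS_{k+1}^{1/2}\gamma]=0\},\qquad k\in\mathbb T_t.\end{aligned}$$

**Theorem 2.2.** *Let (H) and a)–c) hold.*

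*i) The equilibria are in bijection with the elements $(\gamma_t,\dots,\gamma_N)$ of $\mathcal N_t\times\dots\times\mathcal N_N$. They are the control components of*

$$\begin{cases}\eta_t=P_ty+S_t^{1/2}\gamma_t,\\ \eta_{k+1}=P_{k+1}\widehat F_k\zeta_k+S_{k+1}H_k^T\widehat\Sigma_k^\dagger\eta_k+S_{k+1}^{1/2}\gamma_{k+1},\end{cases}\tag{2.8}$$

*where $\zeta_k$ is the first block of $\eta_k$.*

*ii) Every equilibrium satisfies the energy identity*

$$\sum_{k=t}^N\mathbb E_t|\zeta_k|^2=\|y\|_{R_t}^2+\sum_{k=t}^N\mathbb E_t|\gamma_k|^2.\tag{2.9}$$

*Hence $\gamma=0$ gives the unique equilibrium of least energy.*

*iii) The equilibrium is unique if and only if, almost surely,*

$$S_t=0\qquad\text{and}\qquad \mathbb E_k\Big[\frac{\operatorname{rank}S_{k+1}}{\pi_{k,k+1}}\Big]=\operatorname{rank}V_k,\quad k\in\mathbb T_t.$$

For the model of [1], the criterion becomes algebraic.

**Corollary 2.3.** *In the deterministic case, the matrices defined by (2.4)–(2.5) are deterministic, and*

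$$K_k=\Big[Q_k\big(I+\mathbb E[\widehat F_k^TR_{k+1}^\dagger\widehat F_k]\big)Q_k\Big]^\dagger,$$

*where $Q_k$ is the orthogonal projection onto $\operatorname{Ker}\mathbb E[\widehat F_k^T(I-R_{k+1}R_{k+1}^\dagger)\widehat F_k]$. Condition a) reduces to $y\in\operatorname{Ran}R_t$ a.s. The matrices in (2.7) are deterministic rational functions of $\epsilon$. All sufficiently small $\epsilon>0$ are regular and give the same value of $\iota_\epsilon$.*

## 3 Multi-period mean-variance portfolio selection

Let $s_k>0$ be deterministic riskless returns, and let $\Theta_k$ be the $\mathbb F_{k+1}$-measurable vector of excess returns, with $\mathbb E_k|\Theta_k|^2$ bounded. The wealth and the cost are

$$X_{k+1}=s_kX_k+\Theta_k^Tv_k,\qquad J(k,X_k;v)=\mathbb E_k(X_N-\mathbb E_kX_N)^2-2h\,\mathbb E_kX_N,$$

where $h>0$. Consider the fictitious game with deterministic $\mu_k\ge0$ and $\Psi_k\succeq0$. Put

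$$\rho_k=s_{k+1}\cdots s_{N-1},\quad \mathsf u_k=\rho_ku_k,\quad \mathsf v_k=\rho_kv_k,\quad \Lambda_k=\mu_k\Psi_k/\rho_k^2,\quad\theta_k=\mathbb E_k\Theta_k,$$

with $\rho_{N-1}=1$. The centered, compounded wealth of the fictitious player is

$$x_k=\sum_{j=t}^{k-1}\big(\Theta_j^T\mathsf u_j-\mathbb E_t[\Theta_j^T\mathsf u_j]\big).$$

Define $x_k'$ in the same way from $\mathsf v$. Each cost is convex in the control being chosen. So $(u,v)$ is an equilibrium exactly when the first variations vanish, that is, when

$$\begin{cases}\mathbb E_k[\Theta_k(x_N-h)]+\Lambda_k(\mathsf u_k-\mathsf v_k)=0,\\ \mathbb E_k[(\Theta_k-\theta_k)x_N']-h\theta_k+\Lambda_k(\mathsf v_k-\mathsf u_k)=0,\end{cases}\qquad k\in\mathbb T_t.\tag{3.1}$$

For arbitrary returns, condition a) of Theorem 2.1 therefore decides existence.

Now suppose, as in [1], that the $\Theta_k$ are independent and generate the filtration. Write $\mathcal C_k=\operatorname{Cov}(\Theta_k)$. Starting from $p_N=\tau_N=1$, define

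$$\begin{aligned}\mathbf a_k&=\big[p_{k+1}\mathcal C_k+(p_{k+1}+\tau_{k+1})\Lambda_k\big]^\dagger\theta_k,&\mathbf b_k&=\frac{\mathcal C_k^\dagger\theta_k-p_{k+1}\mathbf a_k}{p_{k+1}+\tau_{k+1}},\\ p_k^{-1}&=p_{k+1}^{-1}+\theta_k^T(\mathbf a_k+\mathbf b_k),&\tau_k&=\tau_{k+1}p_k\big(p_{k+1}^{-1}+\theta_k^T\mathbf a_k\big).\end{aligned}\tag{3.2}$$

**Theorem 3.1.** *Let the returns be independent and generate the filtration. Fix any initial pair and any deterministic $\mu_k\ge0$, $\Psi_k\succeq0$. An open-loop self-coordination control exists if and only if*

$$\theta_k\in\operatorname{Ran}\mathcal C_k,\qquad k\in\mathbb T_t.\tag{3.3}$$

*In that case $p_k>0$ and $\tau_k>0$. With $g_k=h-p_kx_k$, the equilibria are exactly*

$$\begin{cases}\mathsf u_k=(\mathbf a_k+\mathbf b_k)g_k+\mathbf b_kh+\delta_k,\\ \mathsf v_k=\big(\mathbf b_k+(1-\tau_{k+1})\mathbf a_k\big)g_k+(\mathbf b_k+p_{k+1}\mathbf a_k)h+\delta_k',\end{cases}\tag{3.4}$$

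*where $\delta_k,\delta_k'\in L^2(\mathbb F_k)$ satisfy $\mathcal C_k\delta_k=\mathcal C_k\delta_k'=\Lambda_k(\delta_k-\delta_k')=0$. All equilibria have the same wealth processes. The control is unique if and only if $\mathcal C_k\succ0$ for every $k\in\mathbb T_t$.*

**Remark 3.2.** Existence and uniqueness thus do not depend on the punishment. In particular, [1, Theorem 3.3] needs the hypothesis $\mathcal C_k\succ0$, and under it there are no exceptional intensities.

We derive (3.2) directly. The corresponding recursion in [1] contains the factor $A_k^T\overline T_{k+1}^{\,T}B_k^s$ where the adjoint equation produces $A_k^T\overline T_{k+1}B_k^s$, and $\overline T_{k+1}$ need not be symmetric.

## 4 Examples

**Example 4.1 (the earlier range condition is not necessary).** Let $t=0$, $N=2$, $X_1=y+v_0$ and $X_2=X_1$, with all variables scalar. Take

$$J_1=\mathbb E[u_0^2+(u_1-v_1)^2],\qquad J_2(0)=\mathbb E[v_0^2+(X_1+u_1)^2],\qquad J_2(1)=(v_1-u_1-X_1)^2.$$

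Each cost is strictly convex in the control being chosen. The stationary conditions are

$$u_0=0,\qquad u_1=v_1,\qquad v_1=u_1+X_1,\qquad v_0+X_1+\mathbb Eu_1=0.$$

Hence $u_0=0$, $v_0=-y$, $u_1=v_1=y$ is an equilibrium for every $y$.

In the notation of [1], $\widetilde{\mathbf W}_{0,1}=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, and the Moore–Penrose selection is $(u_1,v_1)=(-X_1/4,X_1/4)$. It leads to $v_0=-3y/7$ and $X_1=4y/7$. Condition a) of [1, Theorem 2.2] requires $(0,-X_1)^T\in\operatorname{Ran}\widetilde{\mathbf W}_{0,1}$, which fails for every $y\ne0$.

**Example 4.2 (integrability matters for every punishment).** Let $t=0$, $N=3$, $w_0=\xi\in[-4,4]$ and $w_1=w_2=0$. In $\mathbb R^2$, let

$$X_1=X_0=x\neq0,\qquad X_2=X_1+(v_1,0)^T,\qquad X_3=X_2+(0,v_2)^T.$$

Consider the fictitious game with $\Psi_k=1$, arbitrary $\mu_k\ge0$, and

$$J(0)=\mathbb E[v_0^2+v_1^2+v_2^2],\quad J(1)=v_1^2+v_2^2+\big(X_3^{(1)}+\xi X_3^{(2)}\big)^2,\quad J(2)=v_2^2+\big(\xi X_3^{(1)}+X_3^{(2)}\big)^2.$$

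Put $c_k=\mu_k/(1+\mu_k)$. The fictitious player chooses $u_k=c_kv_k$. The remaining conditions are $v_0=0$ and

$$\begin{pmatrix}2+c_1&\xi\\ \xi&2+c_2\end{pmatrix}X_3=\begin{pmatrix}r_1\\ r_2\end{pmatrix},\qquad r_k=(1+c_k)x^{(k)}.$$

With $\xi_*=\sqrt{(2+c_1)(2+c_2)}\in[2,3)$, this gives

$$X_3^{(1)}=\frac{(2+c_2)r_1-\xi r_2}{\xi_*^2-\xi^2}.$$

The numerator cannot vanish at both $\xi_*$ and $-\xi_*$. If $\xi$ is uniform, then $X_3\notin L^2$, so no punishment yields an equilibrium. If $\xi$ has density proportional to $(\xi^2-\xi_*^2)^2$, the equilibrium exists and is unique. The two laws are equivalent.

**Example 4.3 (atoms matter for convexity).** Let $t=0$, $N=2$, $F_k=0$ and

$$J_1=\mathbb E[u_0^2+ru_1^2]+4(\mathbb Eu_1)^2.$$

Here $r=-1$ on $\{w_0<0\}$, $r=3$ otherwise, and $\mathbb P(w_0<0)=1/2$.

The last matrix in (2.7) splits into $D$ blocks of order two. The block belonging to $u_1$ tends to $\begin{pmatrix}4&1\\1&1/3\end{pmatrix}\succ0$ as $\epsilon\downarrow0$. Every other block has determinant $-1$. Thus, for small $\epsilon$,

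$$\iota_\epsilon=\mathbb E\big[\mathbf 1_{\{w_0<0\}}/\pi_{0,1}\big]-1.$$

The cost is convex when $w_0=\pm1$, although $O_1$ is negative with probability $1/2$. It is not convex when $w_0$ is standard Gaussian.

**Example 4.4 (dependent returns).** Take one risky asset, $t=1$, $N=3$, $s_k=\Psi_k=1$ and $\mu_2=1$. Let $w_0=\xi$ be uniform on $[1,2]$. Let $w_1=\chi$ be independent of $\xi$, and put $\Theta_1=\xi\chi$. Given $\mathbb F_2$, the return $w_2=\Theta_2$ is Gaussian with mean $\theta\ge0$ and variance $\sigma^2$, as in the table. We write $\alpha=\theta^2/(\sigma^2+2)$ and $\beta=\alpha/\sigma^2$.

| $\chi$ | probability | $\theta^2$ | $\sigma^2$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|---|
| $-3$ | $1/4$ | $0$ | $1$ | $0$ | $0$ |
| $-1$ | $1/4$ | $880$ | $20$ | $40$ | $2$ |
| $2$ | $1/2$ | $221/110$ | $1/110$ | $1$ | $110$ |

All conditional variances are bounded away from zero. We claim that no self-coordination control exists for any $\mu_1\in[9/2,18]$.

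Suppose one exists. Put $f=-\mathbb E_2x_3\in L^2$, and let $f_1,f_2,f_3$ be its values in the three rows, as functions of $\xi$. At $k=2$, (3.1) gives

$$\theta(u_2-v_2)=\alpha f,\qquad \theta u_2=(\alpha+\beta)f+(\alpha+2\beta)h.$$

For fixed $\xi$, the definition of $f$ shows that $f+\theta u_2$ is affine in $\chi$. The weights $(3,-5,2)$ annihilate affine functions of $\chi$, so

$$3f_1-215f_2+224f_3+222h=0.$$

Also $f_1+f_2+2f_3=0$, because $\mathbb E_1f=0$. Therefore $f_2=f_3+111h/109$.

At $k=1$, the first equation of (3.1) and the difference of its two equations give

$$\mu_1(u_1-v_1)=\xi\,\mathbb E_1[\chi f],\qquad \big(\tfrac92\xi^2+2\mu_1\big)(u_1-v_1)+\xi\,\mathbb E_1[\chi\alpha f]=0.$$

With $r=9\xi^2/(2\mu_1)$, these imply $(r+2)(f_2+5f_3)/2=10f_2-f_3$. Hence

$$6(r-1)f_3=\tfrac{111}{109}(18-r)h.$$

For the stated values of $\mu_1$, the function $r-1$ has a simple zero in $[1,2]$. Thus $f\notin L^2$, a contradiction.

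## 5 Proofs

### 5.1 Proof of Theorem 2.1

Write $\widetilde J(u)=J_1(t,0;u,0)$.

**Proposition 5.1.** *A pair $(u,v)$ is an equilibrium if and only if it is the control component of an adapted square-integrable solution of (2.3), condition b) holds, and $\widetilde J(u')\ge0$ a.s. for every admissible $u'$. The solution of (2.3) is determined by $(u,v)$.*

*Proof.* By (H), every state is square integrable and $\mathbb E_k|\Phi_{\ell,k}|^2$ is bounded. Hence the following vectors belong to $L^2(\mathbb F_k)$:

$$r_k^1=I_1^T\sum_{\ell=k}^N\mathbb E_k\big[\Phi_{\ell,k}^T(W^1_{t,\ell}z_\ell+\bar W^1_{t,\ell}\mathbb E_tz_\ell)\big],$$

$$r_k^2=I_2^T\sum_{\ell=k}^N\mathbb E_k\big[\Phi_{\ell,k}^T(W^2_{k,\ell}z_\ell+\bar W^2_{k,\ell}\mathbb E_kz_\ell)\big].$$

Replacing $u$ by $u+su'$ changes $z_\ell$ by $s\sum_{k\le\ell}\Phi_{\ell,k}I_1u_k'$. It therefore changes $J_1$ by

$$2s\sum_k\mathbb E_t[(u_k')^Tr_k^1]+s^2\widetilde J(u').$$

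Replacing $v_k$ by $v_k+sv'$ changes $J_2(k,\cdot)$ by $2s(v')^Tr_k^2+s^2(v')^T\mathbb O_kv'$.

Such an expression is nonnegative for all rational $s$ exactly when its linear coefficient vanishes and its quadratic coefficient is nonnegative. Taking $u'=r^1$ and $v'=r_k^2$ shows that the linear coefficients all vanish exactly when $r_k^1=0$ and $r_k^2=0$ for all $k$.

Finally, (2.1) has the unique solution

$$b_k^\ell=\mathbb E_kz_\ell,\qquad Y_k=\sum_{\ell\ge k}\mathbb E_k[\Phi_{\ell,k}^TW^1_{t,\ell}z_\ell],\qquad Z_k^j=\sum_{\ell\ge k}\mathbb E_k[\Phi_{\ell,k}^TW^2_{j,\ell}z_\ell].$$

The constraint at time $t$ forces $a_\ell=\mathbb E_tz_\ell$. The left sides of (2.2) are then $r_k^1$ and $r_k^2$. ∎

**Lemma 5.2.** *Let $\Sigma\succeq0$.*

*i) If $\Sigma_j\succ0$ decreases to $\Sigma$, then $x^T\Sigma_j^{-1}x$ increases to $\|x\|_\Sigma^2$.*

*ii) The matrix $\Sigma'=\Sigma-\Sigma C^T(C\Sigma C^T)^\dagger C\Sigma$ satisfies $0\preceq\Sigma'\preceq\Sigma$. Moreover, $\|x\|_{\Sigma'}$ equals $\|x\|_\Sigma$ if $Cx=0$, and is infinite otherwise.*

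*iii) Let $R=\Pi\Sigma\Pi^T$, $P=\Sigma\Pi^TR^\dagger$ and $S=\Sigma-PRP^T$. Then $0\preceq S\preceq\Sigma$, $\Pi S=0$, $\Pi P=RR^\dagger$, and*

$$\|\eta\|_\Sigma^2=\|\Pi\eta\|_R^2+\|\eta-P\Pi\eta\|_S^2.$$

*For $x\in\operatorname{Ran}R$, we have $|Px|^2\le|\Sigma|\,\|x\|_R^2$.*

*Proof.* Assertion i) follows from $\|x\|_\Sigma^2=\sup_\xi(2\xi^Tx-\xi^T\Sigma\xi)$ by interchanging two suprema. For the other assertions, use

$$\|x\|_{BB^T}^2=\inf\{|\alpha|^2:B\alpha=x\}.$$

In ii), $\Sigma'=\Sigma^{1/2}Q\Sigma^{1/2}$, where $Q$ is the orthogonal projection onto $\operatorname{Ker}(C\Sigma^{1/2})$. Taking $B=\Sigma^{1/2}Q$ gives the claim.

In iii), put $B=\Pi\Sigma^{1/2}$. Then $R=BB^T$, $P=\Sigma^{1/2}B^\dagger$ and $S=\Sigma^{1/2}(I-B^\dagger B)\Sigma^{1/2}$. This gives the matrix relations and the bound on $Px$.

If $\Pi\eta\notin\operatorname{Ran}B$, both sides of the norm identity are infinite. Otherwise, the solutions of $\Sigma^{1/2}\alpha=\eta$ are the orthogonal sums $\alpha=B^\dagger\Pi\eta+\alpha'$ with $\alpha'\in\operatorname{Ker}B$ and $\Sigma^{1/2}\alpha'=\eta-P\Pi\eta$. Minimizing over $\alpha'$ proves the identity. ∎

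**Lemma 5.3.** *The recursion (2.4)–(2.5) is well defined, with the bounds stated in Theorem 2.1. For every $\mathbb F_k$-measurable $\zeta$,*

$$\|\zeta\|_{K_k}^2=|\zeta|^2+\mathbb E_k\|\widehat F_k\zeta\|_{R_{k+1}}^2.\tag{5.1}$$

*Proof.* The matrix $\Sigma_N$ is bounded and nonnegative definite. Suppose the same holds for $\Sigma_{k+1}$, and hence for $R_{k+1}$ and $S_{k+1}$.

The matrices defining $K_k$ lie between $0$ and $I$ and decrease as $\delta\downarrow0$. So the limit exists. Lemma 5.2 i) and monotone convergence give (5.1).

Each column $\zeta$ of $K_k^{1/2}$ has $\|\zeta\|_{K_k}\le1$. By (5.1) and Lemma 5.2 iii), $\mathbb E_k|P_{k+1}\widehat F_kK_k^{1/2}|^2$ is bounded. The conditional Cauchy–Schwarz inequality shows that $L_k$ is well defined and bounded. The matrix $V_k$ is bounded and nonnegative definite, and therefore so are $\widehat\Sigma_k$ and $\Sigma_k$. All matrix operations used are Borel, so these matrices are $\mathbb F_k$-measurable. ∎

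Let $\mathcal H_k$ be the space of $\mathbb F_k$-measurable $\eta$ with $\mathbb E\|\eta\|_{\Sigma_k}^2<\infty$. It is contained in $L^2$, since $\Sigma_k$ is bounded. The next proposition is the main step.

**Proposition 5.4.** *Let $k\in\mathbb T_t$, let $\eta_k\in L^2(\mathbb F_k)$ have first block $\zeta_k$, and let $\eta_{k+1}$ be $\mathbb F_{k+1}$-measurable. Then (A) and (B) are equivalent.*

*(A) $\eta_{k+1}\in\mathcal H_{k+1}$, and the three equations in the first line of (2.3) hold at time $k$.*

*(B) $\eta_k\in\mathcal H_k$, and the second line of (2.8) holds for some $\gamma_{k+1}\in\mathcal N_{k+1}$.*

*When they hold,*

$$|\zeta_k|^2+\mathbb E_k\|\eta_{k+1}\|_{\Sigma_{k+1}}^2=\|\eta_k\|_{\Sigma_k}^2+\mathbb E_k|\gamma_{k+1}|^2.\tag{5.2}$$

*Proof.* We omit the index $k+1$ on $P,R,S,\Pi,\gamma$, and the index $k$ on $\zeta$ and the other matrices.

Suppose first that $\eta_k\in\operatorname{Ran}\widehat\Sigma$, and put $\lambda=\widehat\Sigma^\dagger\eta_k$. Then $\eta_k=LL^T\lambda+V\lambda$. The first block rows of $L$ and $V$ are $K^{1/2}$ and $0$, so $\zeta=K^{1/2}L^T\lambda$. Since $L$ vanishes on $\operatorname{Ker}K$, we have $L^T\lambda\in\operatorname{Ran}K$, and hence $\|\zeta\|_K=|L^T\lambda|$. Consequently,

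$$\eta_k=G\zeta+\mathbb E_k[HP\widehat F\zeta]+V\lambda,\qquad \|\eta_k\|_{\widehat\Sigma}^2=\|\zeta\|_K^2+\lambda^TV\lambda.\tag{5.3}$$

No integrability of $\lambda$ is needed, because it is constant under the conditional law defining $\mathbb E_k$.

*(A) ⇒ (B).* By Lemma 5.2 iii), there is an $\mathbb F_{k+1}$-measurable $\beta\in\operatorname{Ran}S$ such that

$$\eta_{k+1}=P\widehat F\zeta+S^{1/2}\beta,\qquad \|\eta_{k+1}\|_{\Sigma_{k+1}}^2=\|\widehat F\zeta\|_R^2+|\beta|^2.\tag{5.4}$$

By (5.1), $\|\zeta\|_K<\infty$ a.s., so $\zeta=K^{1/2}\alpha$ for some $\mathbb F_k$-measurable $\alpha$. The backward equation becomes

$$\eta_k=L\alpha+\nu,\qquad \nu=\mathbb E_k[HS^{1/2}\beta].$$

For every vector $\xi$, we have $|\xi^T\nu|^2\le(\xi^TV\xi)\,\mathbb E_k|\beta|^2$. Thus $\nu\in\operatorname{Ran}V$, and $\eta_k\in\operatorname{Ran}L+\operatorname{Ran}V=\operatorname{Ran}\widehat\Sigma$. Since $L\alpha=G\zeta+\mathbb E_k[HP\widehat F\zeta]$, comparison with (5.3) gives $\nu=V\lambda$.

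Set $\gamma=\beta-S^{1/2}H^T\lambda$. Then $\gamma\in\operatorname{Ran}S$ and $\mathbb E_k[HS^{1/2}\gamma]=0$, whence

$$\mathbb E_k|\beta|^2=\lambda^TV\lambda+\mathbb E_k|\gamma|^2.\tag{5.5}$$

Since $C\eta_k=0$, Lemma 5.2 ii) gives $\|\eta_k\|_{\Sigma_k}=\|\eta_k\|_{\widehat\Sigma}$. Now (5.1) and (5.3)–(5.5) yield (5.2). Its left side is integrable, so $\eta_k\in\mathcal H_k$ and $\gamma\in\mathcal N_{k+1}$.

*(B) ⇒ (A).* By Lemma 5.2 ii), $C\eta_k=0$ and $\eta_k\in\operatorname{Ran}\widehat\Sigma$, so (5.3) holds. In particular $\|\zeta\|_K<\infty$, and (5.1) gives $\widehat F\zeta\in\operatorname{Ran}R$ a.s.

Applying $\Pi$ to (2.8) therefore gives $\Pi\eta_{k+1}=\widehat F\zeta$. Applying $\mathbb E_k[H\,\cdot\,]$ to (2.8) and using (5.3) gives the backward equation. Finally, (5.4) and (5.5) hold with $\beta=S^{1/2}H^T\lambda+\gamma$, and they again yield (5.2). This time the right side is integrable, so $\eta_{k+1}\in\mathcal H_{k+1}$. ∎

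**Proposition 5.5.** *System (2.3) has an adapted square-integrable solution if and only if a) holds. Its solutions are then exactly the processes (2.8) with $\gamma_k\in\mathcal N_k$, and they satisfy (2.9).*

*Proof.* The first block row of $G_N$ is $I$. Hence $\|\eta_N\|_{\Sigma_N}$ is finite exactly when both terminal equations hold, and it then equals $|\zeta_N|$.

A square-integrable solution thus has $\eta_N\in\mathcal H_N$. Using (A) ⇒ (B) backward, we obtain the second line of (2.8) and $\eta_t\in\mathcal H_t$.

By Lemma 5.2 iii), the conditions $\eta_t\in\mathcal H_t$ and $\Pi_t\eta_t=y$ hold exactly when a) holds and $\eta_t=P_ty+S_t^{1/2}\gamma_t$ with $\gamma_t\in\mathcal N_t$. In that case $\|\eta_t\|_{\Sigma_t}^2=\|y\|_{R_t}^2+|\gamma_t|^2$.

Conversely, under a), using (B) ⇒ (A) forward shows that every process (2.8) is a square-integrable solution. Applying $\mathbb E_t$ to (5.2) and summing gives (2.9). ∎

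We turn to convexity, which needs a dimension count.

**Lemma 5.6.** *Let $\kappa$ be a Borel probability measure on a Euclidean space, and let $\mathcal M(x)\subset\mathbb R^j$ be a measurable family of subspaces. Then*

$$\dim\{f\in L^2(\kappa;\mathbb R^j):f(x)\in\mathcal M(x)\text{ a.e.}\}=\int\frac{\dim\mathcal M(x)}{\kappa(\{x\})}\,\kappa(dx).$$

*Proof.* Each atom $x$ contributes $\dim\mathcal M(x)$ to both sides. If $\mathcal M=0$ a.e. on the diffuse part, there is no further contribution. Otherwise the right side is infinite. In that case the projection of some coordinate vector onto $\mathcal M(x)$ is nonzero on a diffuse set of positive measure. Splitting this set into infinitely many pieces of positive measure shows that the left side is infinite too. ∎

We also use the following fact. A countable uniformly dense family of compactly supported continuous functions is dense in $L^2(\kappa)$ for every such $\kappa$. We call it a *test family*.

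**Proposition 5.7.** *We have $\widetilde J(u)\ge0$ a.s. for every admissible $u$ if and only if c) holds.*

*Proof.* *Step 1: fixing the history.* Let $q^\omega$ be the bounded quadratic form $\widetilde J$ on the controls that are square integrable under $\mathbb P^\omega$.

Suppose $\widetilde J(u)\ge0$ a.s. for every $u$. Apply this to the countably many controls with $u_t$ rational and each later $u_k$ a test function of $(w_t,\dots,w_{k-1})$. By density, $q^\omega\ge0$ outside one null set. The converse holds because almost every section of an admissible control is square integrable.

From now on fix $\omega$, work under $\mathbb P^\omega$, and write

$$q(u)=q_0(u)+(\mathcal Ku)^T\bar{\mathbf W}\mathcal Ku,\qquad q_0(u)=\sum_\ell\mathbb E[z_\ell^TW^1_{t,\ell}z_\ell],\qquad \mathcal Ku=\sum_\ell e_\ell\mathbb Ez_\ell.$$

*Step 2: regular values.* Let $\mathcal A_k$ be the self-adjoint operator of $q_0$ on the space of controls vanishing before time $k$. Suppose $O_{k+1},\dots,O_{N-1}$ have bounded inverses. On that space put $\phi_k=u_k$, and $\phi_\ell=u_\ell+O_\ell^{-1}M_\ell X_\ell$ for $\ell>k$.

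The map $u\mapsto\phi$ is bounded and block triangular with identity diagonal, so it is an isomorphism. By (2.6), for $k<\ell<N$,

$$z_\ell^TW^1_{t,\ell}z_\ell+\epsilon|u_\ell|^2+\mathbb E_\ell[X_{\ell+1}^TU_{\ell+1}X_{\ell+1}]=X_\ell^TU_\ell X_\ell+\phi_\ell^TO_\ell\phi_\ell.$$

At $\ell=k$ we have $X_k=0$, and the left side equals $\phi_k^TO_k\phi_k$. Summing gives

$$q_0(u)+\epsilon\|u\|^2=\sum_{\ell=k}^{N-1}\mathbb E[\phi_\ell^TO_\ell\phi_\ell].\tag{5.6}$$

If $\mathcal A_k+\epsilon I$ is invertible, then so is multiplication by $O_k$, and $O_k^{-1}$ is essentially bounded. By backward induction, $\epsilon$ is regular whenever $-\epsilon$ lies outside the spectra of all the $\mathcal A_k$.

*Step 3: the index.* The index of a form is the supremum of the dimensions of subspaces on which it is negative definite. We show that, for regular $\epsilon$, the index of $q+\epsilon\|\cdot\|^2$ is $\iota_\epsilon$.

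By (2.6),

$$e_kz_k+\mathbb E_k[\Gamma_{k+1}X_{k+1}]=\Gamma_kX_k+\Upsilon_kI_1\phi_k.$$

Summing gives $\mathcal Ku=\mathcal B\phi$, where $\mathcal B\phi=\sum_k\mathbb E[\Upsilon_kI_1\phi_k]$. With $\mathcal O=\operatorname{diag}(O_k)$, we have $\mathcal G=\mathcal B\mathcal O^{-1}\mathcal B^*$. For $\alpha,\lambda\in\mathbb R^D$, consider

$$\mathcal Q(\phi,\alpha,\lambda)=\langle\mathcal O\phi,\phi\rangle+\alpha^T\bar{\mathbf W}\alpha+2\lambda^T(\alpha-\mathcal B\phi).$$

The invertible substitution $\beta=\alpha-\mathcal B\phi$, $\lambda'=\lambda+\bar{\mathbf W}(\mathcal B\phi+\beta/2)$, together with (5.6), gives

$$\mathcal Q=q(u)+\epsilon\|u\|^2+2\beta^T\lambda'.$$

The last term has index $D$. On the other hand, the substitution $\psi=\phi-\mathcal O^{-1}\mathcal B^*\lambda$ gives

$$\mathcal Q=\langle\mathcal O\psi,\psi\rangle+\alpha^T\bar{\mathbf W}\alpha+2\lambda^T\alpha-\lambda^T\mathcal G\lambda.$$

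By Lemma 5.6, applied to the negative eigenspaces of the $O_k$, the first term has index $\sum_k\mathbb E[n_-(O_k)/\pi_{t,k}]$. The index is invariant under isomorphisms and additive over direct sums. Comparing the two expressions proves the claim.

*Step 4: conclusion.* If arbitrarily small regular $\epsilon$ have $\iota_\epsilon=0$, then $q+\epsilon\|\cdot\|^2\ge0$ for these $\epsilon$, and so $q\ge0$.

Conversely, let $q\ge0$. Then $q_0\ge0$ on $\operatorname{Ker}\mathcal K$, which has codimension at most $D$. Hence each $\mathcal A_k$ has at most $D$ negative spectral points. By Step 2, all but finitely many $\epsilon>0$ are regular. By Step 3, $\iota_\epsilon=0$ for each of them. ∎

Theorem 2.1 now follows from Lemma 5.3 and Propositions 5.1, 5.5 and 5.7. ∎

### 5.2 Proofs of Theorem 2.2 and Corollary 2.3

Assertions i) and ii) follow from Propositions 5.1 and 5.5. The parametrization is injective because the controls determine $\eta$, and $S_k^{1/2}$ is injective on $\operatorname{Ran}S_k$.

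By i), uniqueness means that every $\mathcal N_k$ is zero. Since the columns of $S_t$ belong to $\mathcal N_t$, this space is zero exactly when $S_t=0$ a.s.

For $\mathcal N_{k+1}$, fix $(w_0,\dots,w_{k-1})$. Let $\mathcal L$ be the space of conditionally square-integrable functions of $w_k$ with values in $\operatorname{Ran}S_{k+1}$. On $\mathcal L$, define $T\gamma=\mathbb E_k[H_kS_{k+1}^{1/2}\gamma]$. Then $TT^*=V_k$, and Lemma 5.6 gives

$$\dim\operatorname{Ker}T=\mathbb E_k[\operatorname{rank}S_{k+1}/\pi_{k,k+1}]-\operatorname{rank}V_k.$$

If this vanishes a.s., then $\mathcal N_{k+1}=0$. Otherwise, take a test family $(f_i)$ and put

$$\gamma^i=S_{k+1}S_{k+1}^\dagger f_i(w_k)-S_{k+1}^{1/2}H_k^TV_k^\dagger\,\mathbb E_k\big[H_kS_{k+1}^{1/2}f_i(w_k)\big].$$

For each history, $\gamma^i$ is the orthogonal projection of $f_i$ onto $\operatorname{Ker}T$. Thus $\mathbb E_k|\gamma^i|^2\le\sup|f_i|^2$, and $\gamma^i\in\mathcal N_{k+1}$. By density and countability, some $\gamma^i$ is nonzero with positive probability. This proves iii). ∎

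In the deterministic case, $\bar\Phi_{\ell,k}$, $G_k$ and $C_k$ are deterministic, while $H_k$ and $\widehat F_k$ are affine in $w_k$. By backward induction, the expectations in (2.5) and (2.6) involve only the first two conditional moments of $w_k$. They are therefore deterministic.

By (5.1), $\|\zeta\|_{K_k}^2$ is finite exactly on $\operatorname{Ran}Q_k$, where it equals $\zeta^T(I+\mathbb E[\widehat F_k^TR_{k+1}^\dagger\widehat F_k])\zeta$. This gives the formula for $K_k$. Since $R_t^\dagger$ is constant, the integrability in a) is automatic.

All large $\epsilon$ are regular, by Step 2 of Proposition 5.7. So each $\det O_k$ is a nonzero rational function of $\epsilon$. The coefficients of the characteristic polynomials of the matrices in (2.7) are rational too, and hence have constant signs on some interval $(0,\epsilon_0)$. For symmetric matrices these signs determine the inertia, by Descartes' rule. This proves Corollary 2.3. ∎

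### 5.3 Proof of Theorem 3.1

*Necessity.* Let $\xi\in\operatorname{Ker}\mathcal C_k$, so that $\xi^T\Theta_k=\xi^T\theta_k$ a.s. Add the equations in (3.1), multiply by $\xi^T$ and apply $\mathbb E_t$. Since $\mathbb E_tx_N=0$, we obtain $2h\xi^T\theta_k=0$. This proves (3.3).

*Positivity.* Assume (3.3). Write $p=p_{k+1}$ and $\tau=\tau_{k+1}$, suppose both are positive, and omit the index $k$ on the coefficients and controls. Since

$$\theta\in\operatorname{Ran}\mathcal C\subset\operatorname{Ran}\big(p\mathcal C+(p+\tau)\Lambda\big),$$

(3.2) gives

$$\theta=p\mathcal C\mathbf a+(p+\tau)\Lambda\mathbf a,\qquad \mathcal C\mathbf b=\Lambda\mathbf a.\tag{5.7}$$

Therefore $\theta^T\mathbf a\ge0$ and

$$\theta^T\mathbf b=p\,\mathbf a^T\Lambda\mathbf a+(p+\tau)\,\mathbf b^T\mathcal C\mathbf b\ge0.$$

It follows that $p_k>0$ and $\tau_k>0$.

*The equilibria.* We prove the following by backward induction on $k$. Equations (3.1) hold at times $k,\dots,N-1$ exactly when (3.4) holds at those times, and in that case

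$$\mathbb E_kx_N=p_kx_k,\qquad \mathbb E_kx_N'=x_k'+(\tau_k-1)x_k.\tag{5.8}$$

This is trivial for $k=N$. Assume it for $k+1$, and let (3.1) hold after time $k$. Put $g=h-\mathbb E_kx_N$. By independence and (5.8) at time $k+1$, the equations at time $k$ become

$$p\mathcal C\mathsf u+\Lambda(\mathsf u-\mathsf v)=g\theta,\qquad \mathcal C\big(\mathsf v+(\tau-1)\mathsf u\big)+\Lambda(\mathsf v-\mathsf u)=h\theta.\tag{5.9}$$

Consider the pair (3.4) with $g$ in place of $g_k$ and $\delta=\delta'=0$. It satisfies

$$\mathsf u-\mathsf v=(\tau g-ph)\mathbf a,\qquad \mathsf v+(\tau-1)\mathsf u=\tau(g+h)\mathbf b+ph\,\mathbf a.$$

By (5.7), it solves (5.9).

Next let $(\delta,\delta')$ solve the homogeneous version of (5.9). Eliminating $\mathcal C\delta$ gives

$$\big(p\mathcal C+(p+\tau)\Lambda\big)(\delta-\delta')=0.$$

Both matrices are nonnegative definite, so $\mathcal C(\delta-\delta')=\Lambda(\delta-\delta')=0$. The first equation then gives $\mathcal C\delta=\mathcal C\delta'=0$. Conversely, every such pair solves the homogeneous system. By (3.3), it satisfies $\Theta_k^T\delta=\Theta_k^T\delta'=0$ a.s.

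It remains to identify $g$. Let the controls at time $k$ have the form (3.4), with any scalar $g'\in L^2(\mathbb F_k)$ in place of $g_k$. Then

$$\mathbb E_kx_N=p\big(x_k+\theta^T(\mathbf a+\mathbf b)(g'-\mathbb E_tg')\big).$$

The requirement $g'=h-\mathbb E_kx_N$ forces $\mathbb E_tg'=h$. By (3.2), it is therefore equivalent to $g'=h-p_kx_k$. This proves the equivalence at time $k$ and the first identity in (5.8). For the second,

$$\mathbb E_kx_N'=x_k'+(\tau-1)x_k+\tau\,\theta^T\mathbf b\,(g_k-h)=x_k'+\big(\tau(1-p_k\theta^T\mathbf b)-1\big)x_k,$$

and $\tau(1-p_k\theta^T\mathbf b)=\tau_k$ by (3.2). The induction is complete.

Since $x_k$ depends only on earlier controls, (3.4) defines square-integrable controls forward in time. Thus equilibria exist. The terms $\delta_k,\delta_k'$ do not affect wealth, and they vanish when $\mathcal C_k\succ0$. If some $\mathcal C_k$ is singular, any nonzero $\delta_k=\delta_k'\in\operatorname{Ker}\mathcal C_k$ gives a different self-coordination control. ∎

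## 6 Conclusion

Under (H), existence, uniqueness and the set of open-loop equilibria of the game are determined by two backward recursions and the matrices $\mathbb O_k$. The recursion for the stationary conditions is always solvable. It retains the freedom left by singular equations and measures the integrability of the resulting controls. For deterministic coefficients the recursions reduce to matrix algebra, while in general they require conditional expectations and limits. In the mean-variance game with independent returns, a deterministic nonnegative definite punishment affects neither existence nor uniqueness. Closed-loop self-coordination and continuous time are not treated here.
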